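\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\AR}{\mathtt{AR}}
\newcommand{\NLRC}{\mathsf{NLRC}}
\newcommand{\tod}{\xrightarrow{\ d\ }}

\begin{document}

\title{Rolling Averages of Over-Fitted AR Coefficients:\\ A Short Proof by a Change of Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem for rolling averages on which the \texttt{Rollage} algorithm of Eshragh, Livingston, McCarthy McCann and Yerbury is based. We replace the superfluous lags of an over-fitted autoregression by backward innovations. This leaves the fit unchanged, and it expresses the rolling average exactly as a weighted sum of coefficients of uncorrelated regressors. The asymptotic variance is the sum of the squared weights. The proof needs no formula for the inverse autocovariance matrix, and the only limit theorems it quotes are the ergodic theorem and the martingale central limit theorem. It also gives the joint limit over all fitted orders.
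\end{abstract}

\section{Introduction}

An \emph{autoregressive} (\texttt{AR}) model describes each value of a time series as a linear function of the preceding $p$ values plus noise. A proposed order $p$ can be checked by fitting a model of a larger order $m$ and asking whether the extra coefficients are negligible. Eshragh, Livingston, McCarthy McCann and Yerbury \cite{Rollage} base this check on the mean of the $m-p$ extra coefficients, which they call the \emph{rolling average}. Their main result \cite[Theorem 3]{Rollage} is that it is asymptotically normal, with an explicit variance.

Their proof has three stages. The first is the classical theorem that the fitted coefficients are asymptotically normal, with covariance proportional to the inverse autocovariance matrix \cite{MannWald,BD}. The second finds the entries in a corner of this inverse \cite[Theorem 2]{Rollage}, using block inversion, a recursion for determinants, and four cases of cofactor calculations. The third adds up these entries and regroups the total into squares.

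Known results shorten the second stage considerably. The entries of the inverse were found by Siddiqui \cite{Siddiqui}; see also \cite{Galbraith,Verbyla}. Am\'endola and Riffo \cite[Proposition 6.1]{AR26} recently simplified the proof of Siddiqui's formula. Thornton \cite{Thornton} obtains the inverse by factoring the Gaussian density, and another expression is in \cite[Proposition 12]{HansenTong}. Inserting such a derivation gives the shortest earlier route that we know of, and this route still has three stages.

Here we carry out the first stage in different regressors, after which there are no entries to find and no squares to complete. Our contributions are the following:
\begin{enumerate}[label=(\roman*)]
\item We prove \cite[Theorem 3]{Rollage} in full. The second and third stages are replaced by one covariance identity, \eqref{eq:orth}, and one comparison of coefficients, \eqref{eq:coef}.
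\item We show that the extra coefficients converge to a moving average of independent normal variables. This gives \cite[Theorem 2]{Rollage} as a by-product, which the main proof does not use.
\item We obtain the joint limit over the fitted orders, which explains why the variances satisfy a recursion.
\end{enumerate}

The ingredients are classical, and we claim only their use for this theorem. The orthogonality of innovations underlies both the triangular factorization of the inverse autocovariance matrix and the Durbin--Levinson recursion \cite{Durbin}. Identity \eqref{eq:coef} is an analogue of that recursion with the true coefficients in place of estimated ones. The sums in \eqref{eq:linear} are, up to normalization and end effects, Quenouille's goodness-of-fit statistics \cite{Quenouille,BartlettDiananda}, whose asymptotic independence is known and is reproved here. Transforming regressors by means of the unknown parameters is a device familiar from Sims, Stock and Watson \cite{SSW}. For related variance calculations, see \cite{XieLjung} and the approach through orthogonal projections in \cite{HM}.

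Section~\ref{sec:background} fixes the model and the estimators. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\subsubsection*{Notation}
Vectors are bold columns, ${}^\top$ denotes transposition, and $\|\cdot\|$ is the Euclidean norm. Limits are taken as the sample size $n$ tends to infinity with all orders fixed. We write $\tod$ for convergence in distribution, and $O_P$, $o_P$ for orders in probability.

\section{Background}\label{sec:background}

This section recalls the model, the two limit theorems that we quote, and the two estimators used in \cite{Rollage}.

\subsection{Autoregressive Models}

Throughout, $p\geq1$ and $\{Y_t;\,t\in\mathbb{Z}\}$ is a causal $\AR(p)$ process,
\begin{equation}\label{eq:model}
Y_t=\phi_1Y_{t-1}+\cdots+\phi_pY_{t-p}+W_t .
\end{equation}
The $W_t$ are independent and identically distributed, with mean $0$ and variance $\sigma_W^2\in(0,\infty)$. This includes the Gaussian white noise of \cite{Rollage}, understood as usual to be jointly Gaussian. We put
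\[
\phi_0:=-1,\qquad \phi_i:=0\quad\text{for } i>p,\qquad \gamma_h:=\Ex[Y_tY_{t+h}]=\gamma_{-h}.
\]
Thus \eqref{eq:model} reads $\sum_{i=0}^p\phi_iY_{t-i}=-W_t$.

\begin{definition}[Causality]
The process is causal if $Y_t=W_t+\sum_{i\geq1}\psi_iW_{t-i}$ for an absolutely summable sequence $(\psi_i)$.
\end{definition}

By causality, $W_t$ is independent of $(Y_{t-1},Y_{t-2},\ldots)$, and $\Ex[W_tY_t]=\sigma_W^2$. In particular, any finite set of the $Y_t$ has a nonsingular covariance matrix: a linear combination whose latest term is $cY_t$, with $c\ne0$, has covariance $c\sigma_W^2\neq0$ with $W_t$.

\begin{theorem}[Ergodic Theorem and Martingale Central Limit Theorem \cite{BillBook,Bill61}]\label{thm:limit}
Let $\bm M_t=f(W_t,W_{t-1},\ldots)$ be a square-integrable random vector, where $f$ is a fixed measurable function, and let $S=\Ex[\bm M_0\bm M_0^\top]$. Then $n^{-1}\sum_{t=1}^n\bm M_t\bm M_t^\top\to S$ almost surely. If also $\Ex[\bm M_t\mid W_{t-1},W_{t-2},\ldots]=\bm0$, then $n^{-1/2}\sum_{t=1}^n\bm M_t\tod N(\bm0,S)$.
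\end{theorem}

\subsection{Estimating the Coefficients}

Fix $m>p$, and write $\bm X_t=(Y_{t-1},\ldots,Y_{t-m})^\top$ and $\bm\phi=(\phi_1,\ldots,\phi_p,0,\ldots,0)^\top\in\mathbb{R}^m$. The \emph{conditional maximum likelihood estimate} (\textsf{CMLE}) of order $m$ minimizes
\[
Q(\bm b):=\sum_{t=m+1}^n(Y_t-\bm b^\top\bm X_t)^2 .
\]
The \emph{maximum likelihood estimate} (\textsf{MLE}) maximizes the Gaussian likelihood of $Y_1,\ldots,Y_n$ over causal coefficient vectors $\bm b\in\mathbb{R}^m$ and the noise variance. In \cite{Rollage}, the theorems are stated for the \textsf{MLE} and the algorithm uses the \textsf{CMLE}. The two are well known to be asymptotically equivalent. For completeness, Appendix~\ref{sec:proof_mle} proves this in the following form.

\begin{lemma}[Equivalence of the Estimators]\label{lem:mle}
With probability tending to one both estimates exist, and they differ by $O_P(1/n)$.
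\end{lemma}

We write $\hat{\bm\phi}=(\hat\phi_1^{(m)},\ldots,\hat\phi_m^{(m)})^\top$ for either estimate. All results below hold for both.

\section{Theoretical Results}\label{sec:results}

We first describe the limit of the individual over-fitted coefficients, and then that of their mean.

\subsection{Over-Fitted Coefficients}

\begin{theorem}[Moving Average Form of the Limit]\label{thm:ma}
Fix $\bar p>p$, and let $\xi_{p+1},\ldots,\xi_{\bar p}$ be independent standard normal variables. Then, jointly for $p<j\leq m\leq\bar p$,
\begin{equation}\label{eq:ma}
\sqrt n\,\hat\phi_j^{(m)}\tod\sum_{k=j}^m\phi_{k-j}\,\xi_k .
\end{equation}
\end{theorem}

Following \cite{Rollage}, let $\NLRC_{p,m}$ (``nested lower right corner'') be the submatrix formed by the last $m-p$ rows and columns of $\sigma_W^2\Gamma^{-1}$, where $\Gamma=\Ex[\bm X_t\bm X_t^\top]$.

\begin{corollary}[Entries of the Corner Matrix {\cite[Theorem 2]{Rollage}}]\label{cor:nlrc}
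Let $d=m-p$. The matrix $\NLRC_{p,m}$ is symmetric and positive definite, and for $0\leq\ell<i\leq d$,
\begin{equation}\label{eq:nlrc}
\NLRC_{p,m}(i,i-\ell)=\sum_{r=0}^{\min\{d-i,\,p-\ell\}}\phi_r\phi_{r+\ell},
\end{equation}
where an empty sum is zero. In particular $\NLRC_{p,p+1}(1,1)=\phi_0^2$, and for $d\geq2$,
\[
\NLRC_{p,m}(i,j)=
\begin{cases}
\NLRC_{p,m-1}(i,1)+\phi_{d-i}\phi_{d-1} & \text{for } j=1,\ i<d,\\
\phi_0\phi_{d-1} & \text{for } j=1,\ i=d,\\
\NLRC_{p,m-1}(i-1,j-1) & \text{for } 2\leq j\leq i\leq d.
\end{cases}
\]
The terms containing $\phi_{d-1}$ vanish when $m\geq2p+2$.
\end{corollary}

\begin{example}
For $p=2$ and $m=5$, Theorem~\ref{thm:ma} says that
\[
\sqrt n\begin{pmatrix}\hat\phi_3^{(5)}\\ \hat\phi_4^{(5)}\\ \hat\phi_5^{(5)}\end{pmatrix}
\tod
\begin{pmatrix}\phi_0&\phi_1&\phi_2\\0&\phi_0&\phi_1\\0&0&\phi_0\end{pmatrix}
\begin{pmatrix}\xi_3\\ \xi_4\\ \xi_5\end{pmatrix}.
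\]
The inner products of the rows are the entries of $\NLRC_{2,5}$. The rolling average needs only the column sums $\phi_0$, $\phi_0+\phi_1$ and $\phi_0+\phi_1+\phi_2$.
\end{example}

\subsection{Rolling Average}

\begin{definition}[Rolling Average \cite{Rollage}]
For $m>p$, the rolling average is
\[
\bar\phi_{p,m}:=\frac1{m-p}\sum_{j=p+1}^m\hat\phi_j^{(m)} .
\]
\end{definition}

\begin{theorem}[Limit Law of the Rolling Average {\cite[Theorem 3]{Rollage}}]\label{thm:main}
Put $s_r:=\phi_0+\cdots+\phi_r$, so that $s_r=s_p$ for $r\geq p$. For every $m>p$,
\begin{equation}\label{eq:main}
\sqrt n\,\bar\phi_{p,m}\tod N(0,\sigma_{p,m}^2),\qquad
\sigma_{p,m}^2=\frac{s_0^2+s_1^2+\cdots+s_{m-p-1}^2}{(m-p)^2}.
\end{equation}
In particular, $\sigma_{p,p+1}^2=\phi_0^2$, and
\begin{align*}
(m-p)^2\sigma_{p,m}^2&=(m-p-1)^2\sigma_{p,m-1}^2+s_{\min\{m-p-1,\,p\}}^2 &&\text{for } m\geq p+2,\\
(p+k)^2\sigma_{p,2p+k}^2&=p^2\sigma_{p,2p}^2+k\,s_p^2 &&\text{for } k\geq1.
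\end{align*}
\end{theorem}

\begin{remark}
The proof shows that $\sqrt n\,(m-p)\bar\phi_{p,m}$, as a sequence indexed by $m=p+1,\ldots,\bar p$, converges to a Gaussian sequence with independent increments; see \eqref{eq:walk}. The recursion says that the variances of these increments add. For $p<m\leq m'$, the limiting correlation of $\bar\phi_{p,m}$ and $\bar\phi_{p,m'}$ is therefore $(m-p)\sigma_{p,m}/\big((m'-p)\sigma_{p,m'}\big)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

When the superfluous lags are replaced by backward innovations, the usual least squares argument gives the law of the rolling average directly, with its variance already written as a sum of squares. The same argument gives the corner matrix of \cite{Rollage} and the dependence between rolling averages of different fitted orders. This dependence may be useful in calibrating \texttt{Rollage}, which examines many fitted orders at once.

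\appendix
\section{Technical Lemma and Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:ma}}\label{sec:proof_ma}

\begin{proof}
We treat the \textsf{CMLE}. Lemma~\ref{lem:mle} then transfers the result to the \textsf{MLE}.

\medskip\noindent\emph{Step 1: Backward innovations.}
Put $U_t:=\sum_{i=0}^p\phi_iY_{t+i}$. Since $\gamma$ is even,
\begin{equation}\label{eq:orth}
\Ex[U_tY_{t+h}]=\sum_{i=0}^p\phi_i\gamma_{h-i}=-\Ex[W_tY_{t-h}]=
\begin{cases}-\sigma_W^2&\text{for } h=0,\\ 0&\text{for } h\geq1.\end{cases}
\end{equation}
Hence $U_t$ has variance $\sigma_W^2$, and it is uncorrelated with $Y_s$ and $U_s$ for every $s>t$.

\medskip\noindent\emph{Step 2: Change of regressors.}
For $p<k\leq m$ we have $U_{t-k}=\sum_{j=1}^k\phi_{k-j}Y_{t-j}$. Therefore
\[
\bm Z_t:=(Y_{t-1},\ldots,Y_{t-p},\,U_{t-p-1},\ldots,U_{t-m})^\top=A\bm X_t
\]
for a fixed triangular matrix $A$ with diagonal entries $\pm1$. Regressing $Y_t$ on $\bm Z_t$ thus gives the same fit as regressing it on $\bm X_t$, with coefficients $\hat{\bm\beta}$ determined by $\hat{\bm\phi}=A^\top\hat{\bm\beta}$. Comparing the coefficients of $Y_{t-j}$ gives
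\begin{equation}\label{eq:coef}
\hat\phi_j^{(m)}=\sum_{k=j}^m\phi_{k-j}\,\hat\beta_k\qquad\text{for } p<j\leq m.
\end{equation}

\noindent\emph{Step 3: Least squares.}
The first $p$ regressors are unchanged, so $Y_t=\bm\phi^\top\bm Z_t+W_t$. The normal equations are
\begin{equation}\label{eq:normal}
\Big(\frac1n\sum_{t=m+1}^n\bm Z_t\bm Z_t^\top\Big)\sqrt n\,(\hat{\bm\beta}-\bm\phi)=\frac1{\sqrt n}\sum_{t=m+1}^n\bm Z_tW_t .
\end{equation}
The vector $\bm Z_t$ is a function of $W_{t-1},W_{t-2},\ldots$, so Theorem~\ref{thm:limit} applies to both sides. The matrix on the left tends to the nonsingular matrix $D:=\Ex[\bm Z_t\bm Z_t^\top]$, and the right side tends in distribution to $N(\bm0,\sigma_W^2D)$. By Step~1, $D$ is block diagonal with lower block $\sigma_W^2I_{m-p}$. Consequently,
\begin{equation}\label{eq:linear}
\sqrt n\,\hat\beta_k=\frac1{\sigma_W^2\sqrt n}\sum_{t=1}^nU_{t-k}W_t+o_P(1)\qquad\text{for } p<k\leq m,
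\end{equation}
and these variables converge jointly to independent standard normal variables $\xi_k$. The leading term in \eqref{eq:linear} does not depend on $m$, so the same $\xi_k$ serve for all $m\leq\bar p$. Substituting in \eqref{eq:coef} gives \eqref{eq:ma}.
\end{proof}

\begin{remark}
One may instead start, as \cite{Rollage} does, from the classical theorem that $\sqrt n(\hat{\bm\phi}-\bm\phi)\tod N(\bm0,\sigma_W^2\Gamma^{-1})$. For fixed $m$, Step~3 and Lemma~\ref{lem:mle} then reduce to one sentence: $\hat{\bm\beta}=(A^\top)^{-1}\hat{\bm\phi}$ has asymptotic covariance $\sigma_W^2(A\Gamma A^\top)^{-1}=\sigma_W^2D^{-1}$, whose lower block is the identity.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Summing \eqref{eq:ma} over $j$ gives, jointly in $m$,
\begin{equation}\label{eq:walk}
\sqrt n\,(m-p)\,\bar\phi_{p,m}\tod\sum_{k=p+1}^m\Big(\sum_{j=p+1}^k\phi_{k-j}\Big)\xi_k=\sum_{r=0}^{m-p-1}s_r\,\xi_{p+1+r}.
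\end{equation}
The limit is centered normal with variance $s_0^2+\cdots+s_{m-p-1}^2$, which proves \eqref{eq:main}. Separating the last term gives the recursion. For $m=2p+k$, separating the last $k$ terms, each equal to $s_p^2$, gives the final formula.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:nlrc}}

\begin{proof}
By \eqref{eq:normal}, the asymptotic covariance of $\hat{\bm\phi}=A^\top\hat{\bm\beta}$ is $\sigma_W^2A^\top D^{-1}A=\sigma_W^2\Gamma^{-1}$. Its corner $\NLRC_{p,m}$ is therefore the covariance matrix of the limits in \eqref{eq:ma}. These are an invertible triangular transform of $\xi_{p+1},\ldots,\xi_m$. So the matrix is symmetric and positive definite, and for $j\leq i$,
\[
\NLRC_{p,m}(i,j)=\sum_{k=i}^d\phi_{k-i}\phi_{k-j}.
\]
Putting $r=k-i$ and dropping the terms that contain an index above $p$ gives \eqref{eq:nlrc}. Separating the term $k=d$ gives the two equations for $j=1$. The third equation holds because the sum depends only on $d-i$ and $i-j$.
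\end{proof}

\subsection{Proof of Lemma~\ref{lem:mle}}\label{sec:proof_mle}

\begin{proof}
Let $\hat{\bm b}$ be the \textsf{CMLE}. By \eqref{eq:normal}, which does not rely on this lemma, $\hat{\bm b}\to\bm\phi$ in probability. Since $n^{-1}\sum_t\bm X_t\bm X_t^\top\to\Gamma$, there is a constant $c>0$ such that, with probability tending to one,
\begin{equation}\label{eq:growth}
Q(\bm b)-Q(\hat{\bm b})\geq cn\|\bm b-\hat{\bm b}\|^2\qquad\text{for all }\bm b\in\mathbb{R}^m.
\end{equation}

A vector $\bm b$ is causal exactly when $1-\sum_jb_jz^j$ has no zero in $|z|\leq1$ \cite[Theorem 3.1.1]{BD}. Such vectors form an open set, which contains a closed ball $K$ of positive radius centered at $\bm\phi$. For causal $\bm b$, let $V=V(\bm b)$ be the covariance matrix of $m$ consecutive values of the model with coefficients $\bm b$ and unit noise variance. It is smooth in $\bm b$, because its entries are Fourier coefficients of $|1-\sum_jb_je^{\mathrm{i}j\omega}|^{-2}$. Also $\det V\geq1$, because $\det V$ is a product of successive prediction error variances, each at least the noise variance.

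With $\bm y=(Y_1,\ldots,Y_m)^\top$ and noise variance $v$, the Gaussian likelihood is
\[
(2\pi v)^{-n/2}(\det V)^{-1/2}\exp\big(-(Q+\bm y^\top V^{-1}\bm y)/(2v)\big).
\]
Maximizing over $v$ shows that the \textsf{MLE} minimizes $Q+H$, where
\[
H:=\big((\det V)^{1/n}-1\big)Q+(\det V)^{1/n}\,\bm y^\top V^{-1}\bm y\ \geq\ 0 .
\]
Uniformly on $K$, the factor $(\det V)^{1/n}-1$ and its gradient are $O(1/n)$, while $Q$ and its gradient are $O_P(n)$. The function $\bm y^\top V^{-1}\bm y$ is smooth and does not depend on $n$. Hence $H$ and $\nabla H$ are $O_P(1)$ uniformly on $K$.

By \eqref{eq:growth} and $H\geq0$, there is $c'>0$ such that, with probability tending to one, $\hat{\bm b}\in K$ and every causal $\bm b\notin K$ satisfies
\[
(Q+H)(\bm b)\geq Q(\hat{\bm b})+c'n>(Q+H)(\hat{\bm b}).
\]
On this event an \textsf{MLE} exists by compactness, and every \textsf{MLE} $\tilde{\bm b}$ lies in $K$. Then
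\[
cn\|\tilde{\bm b}-\hat{\bm b}\|^2\leq Q(\tilde{\bm b})-Q(\hat{\bm b})\leq H(\hat{\bm b})-H(\tilde{\bm b})\leq\|\tilde{\bm b}-\hat{\bm b}\|\,\sup_K\|\nabla H\|,
\]
so $\|\tilde{\bm b}-\hat{\bm b}\|=O_P(1/n)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR26}
C.~Am\'endola and G.~Riffo. Likelihood geometry of moving average and autoregressive processes. arXiv:2607.04046, 2026.

\bibitem{BartlettDiananda}
M.~S. Bartlett and P.~H. Diananda. Extensions of Quenouille's test for autoregressive schemes. \emph{Journal of the Royal Statistical Society, Series B}, 12:108--115, 1950.

\bibitem{Bill61}
P.~Billingsley. The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society}, 12:788--792, 1961.

\bibitem{BillBook}
P.~Billingsley. \emph{Probability and Measure}, Sections 24 and 36. Wiley, third edition, 1995.

\bibitem{BD}
P.~J. Brockwell and R.~A. Davis. \emph{Time Series: Theory and Methods}. Springer, second edition, 1991.

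\bibitem{Durbin}
J.~Durbin. The fitting of time-series models. \emph{Review of the International Statistical Institute}, 28:233--244, 1960.

\bibitem{Rollage}
A.~Eshragh, G.~Livingston, T.~McCarthy McCann, and L.~Yerbury. Rollage: Efficient rolling average algorithm to estimate ARMA models for big time series data. arXiv:2103.09175, 2021.

\bibitem{Galbraith}
R.~F. Galbraith and J.~I. Galbraith. On the inverses of some patterned matrices arising in the theory of stationary time series. \emph{Journal of Applied Probability}, 11:63--71, 1974.

\bibitem{HansenTong}
P.~R. Hansen and C.~Tong. A balanced parametrization of correlation matrices. arXiv:2610.14511, 2026.

\bibitem{HM}
H.~Hjalmarsson and J.~M{\aa}rtensson. A geometric approach to variance analysis in system identification. \emph{IEEE Transactions on Automatic Control}, 56:983--997, 2011.

\bibitem{MannWald}
H.~B. Mann and A.~Wald. On the statistical treatment of linear stochastic difference equations. \emph{Econometrica}, 11:173--220, 1943.

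\bibitem{Quenouille}
M.~H. Quenouille. A large-sample test for the goodness of fit of autoregressive schemes. \emph{Journal of the Royal Statistical Society}, 110:123--129, 1947.

\bibitem{Siddiqui}
M.~M. Siddiqui. On the inversion of the sample covariance matrix in a stationary autoregressive process. \emph{Annals of Mathematical Statistics}, 29:585--588, 1958.

\bibitem{SSW}
C.~A. Sims, J.~H. Stock, and M.~W. Watson. Inference in linear time series models with some unit roots. \emph{Econometrica}, 58:113--144, 1990.

\bibitem{Thornton}
M.~A. Thornton. Karhunen--Lo\`eve transforms of autoregressive windows based on matched symmetry groups. arXiv:2611.11624, 2026.

\bibitem{Verbyla}
A.~P. Verbyla. A note on the inverse covariance matrix of the autoregressive process. \emph{Australian Journal of Statistics}, 27:221--224, 1985.

\bibitem{XieLjung}
L.-L. Xie and L.~Ljung. Variance expressions for spectra estimated using auto-regressions. \emph{Journal of Econometrics}, 118:247--256, 2004.

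\end{thebibliography}

\end{document}
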